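# The Cost of an Unknown Covariance for Non-Iterative Recovery using Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many projections onto the range of a generative model are needed to recover a signal from single index observations when the Gaussian measurement vectors have an unknown covariance. For the identity covariance, Liu and Liu showed that one projection gives an error of order $\sqrt{(k\log L)/m}$, and they proposed an unknown covariance as a future extension. We show that this extension is impossible in the compressive regime, and we find the exact rate that replaces it. Suppose that the condition number is at most $\kappa$, that $k=n^{o(1)}$, and that $m=n^{\alpha}$ with $\frac{j-1}{j}<\alpha<\frac{j}{j+1}$. Let $1/\rho$ be the value of the $j$-th Chebyshev polynomial at $\frac{\kappa+1}{\kappa-1}$. Then the minimax error after $T$ rounds of projections is asymptotically between $\rho^T$ and $2\rho^T/(1-\rho)$. For one round, the optimal cosine similarity is exactly $\max\{0,1-2\rho^2\}$. The lower bound holds for noiseless linear observations, with unlimited computation on the data and exponentially many projections per round. The upper bound comes from a new iteration that uses one projection per round and converges for every $\kappa$.

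## 1. Introduction

Compressed sensing concerns the recovery of a structured vector $x\in\mathbb R^n$ from $m\ll n$ measurements, which form the rows $a_i^\top$ of a matrix $A$. We consider the version in which the observations are nonlinear and the structure is given by an $L$-Lipschitz generative model $G$ with $k$-dimensional inputs [2]. We first review the relevant work on the measurements, and then the work on algorithms.

### 1.1. Nonlinear Measurement Models with Correlated Designs

In the single index model (SIM), one observes
$$y_i=f_i(\langle a_i,x\rangle),\qquad i=1,\dots,m,\tag{1}$$
where the $f_i$ are i.i.d. copies of an unknown random function, independent of $A$. For $a_i\sim\mathcal N(0,I_n)$, Liu and Liu [11] proved that the *OneShot* estimator $\mathcal P_G(A^\top y/m)$ has an error of order $\sqrt{(k\log L)/m}$, where $\mathcal P_G$ is the projection onto the range of $G$. One of their open directions is the case $a_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ unknown.

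Two facts make such an extension plausible. If $\Sigma$ is known, a single projection of $\Sigma^{-1}A^\top y/m$ retains the rate (Appendix C.2). If $\Sigma$ is unknown, least squares over the signal set still succeeds [12, 15], so there is no statistical obstruction.

The effect of an unknown covariance has been studied for a different task, namely estimating the explained variance in dense regression. Kong and Valiant [9] gave estimators for $m\ll n$ that combine unbiased estimates of powers of $\Sigma$ with polynomial approximation. Verzelen and Gassiat [18] proved an impossibility result by moment matching, using random low-rank perturbations of $\Sigma^{-1}$. These are the closest precedents for our techniques. We borrow the polynomial idea from the former and adapt the prior of the latter.

### 1.2. Projection Methods for Generative Models

OneShot and the projected gradient methods compared with it in [11] use $G$ only through $\mathcal P_G$, and the projection dominates their running time. Projected gradient descent has been analyzed for linear and nonlinear observations [1, 14, 16]. On a general non-convex set, the usual argument gives the contraction factor $2\frac{\kappa-1}{\kappa+1}$ at condition number $\kappa$, and so requires $\kappa<3$. For sparse vectors, one can avoid this restriction by enlarging the sparsity level [7], but a fixed generator offers no such option.

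Our lower bound uses a chain of Krylov subspaces, as do classical oracle lower bounds [13]. Lower bounds for linear optimization oracles and weak proximal oracles are known in convex optimization [5, 6, 10]. Celentano, Montanari and Wu [3] restrict the access to $A$ and assume a known prior, whereas we reveal $A$ and restrict the access to the prior. We are not aware of an earlier lower bound on the number of projections under an unknown covariance.

### 1.3. Contributions

- We prove that $T$ rounds of projections leave an error of essentially $\rho^T$ or more, with $\rho$ as in the abstract. Thus, no bounded number of rounds is even consistent when $m\le n^{1-\Omega(1)}$.
- We give an iteration whose error decays with the same base $\rho$ for every generator and every $\kappa$. It attains the statistical rate of [11] under an unknown covariance after $O(\log m)$ projections.
- We find the exact minimax error of one round. For $m=n^\alpha$ with $\alpha<1/2$, a rescaled OneShot is exactly optimal, and we also find the leading constant in the number of rounds needed to reach the statistical rate.

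## 2. Problem Formulation

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. The generative model $G:B_2^k(r)\to\mathbb R^n$ is $L$-Lipschitz on the ball of radius $r$, and its range is $\mathcal R(G)$. The projection $\mathcal P_G(q)$ is the point of $\mathcal R(G)$ nearest to $q$, with ties broken lexicographically. For a unit vector $x$, we write $\sin\angle(\hat x,x)$ for the distance from $x$ to $\mathbb R\hat x$. With $\mathrm{Ch}_j$ denoting the Chebyshev polynomial of the first kind, we set
$$\rho_j(\kappa):=1\Big/\mathrm{Ch}_j\Big(\frac{\kappa+1}{\kappa-1}\Big).\tag{2}$$
This quantity is continuous and increasing in $\kappa>1$, and $\rho_1(\kappa)=\frac{\kappa-1}{\kappa+1}$.

### 2.2. Setup

An *instance* consists of $G$, a unit vector $x$, a link $f$, and a covariance with $\kappa^{-1}I\preceq\Sigma\preceq I$. The data follow (1) with i.i.d. $a_i\sim\mathcal N(0,\Sigma)$. Define
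$$\mu:=\frac{\mathbb E[y_1\langle a_1,x\rangle]}{x^\top\Sigma x},\qquad x^*:=\mu x,\qquad \sigma^4:=\mathbb E(y_1-\langle a_1,x^*\rangle)^4 .$$
Following [11], we assume that $\mu\neq0$, that $x^*\in\mathcal R(G)$, and that the observations have a finite fourth moment.

A *$(T,N)$-algorithm* knows $(A,y)$ and $(k,L,r,\kappa)$, and accesses $G$ through $T\geq1$ rounds of queries. In each round, it chooses up to $N$ vectors and receives their projections. It then outputs any $\hat x\in\mathbb R^n$. The algorithm may be randomized, and its computation is unrestricted. OneShot is a $(1,1)$-algorithm.

## 3. Main Theorem

**Theorem 1.** *Fix $\kappa>1$, an integer $j\ge1$, and $0<\vartheta<\rho_j(\kappa)$. There exists $c=c(\kappa,j,\vartheta)>0$ such that the following holds whenever*
$$k\le m,\quad m^{j+1}\le c\,k\,n^j,\quad T\le c\min\{m,n/m\},\quad \log(2NT)\le ck,\quad Lr\ge80n.\tag{3}$$
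*For every $(T,N)$-algorithm, there is an instance with $y=Ax^*$ and $\frac12\le\mu\le2$ on which, with probability at least $1-e^{-ck}$,*
$$\sin\angle(\hat x,x)\ge\vartheta^{T}.$$

The essential condition is the second one in (3). The last condition is mild, since the Lipschitz bounds used for depth-$d$ networks are of the form $n^{\Theta(d)}$ [2]. For $j=1$, the theorem says that no algorithm beats the rate $\frac{\kappa-1}{\kappa+1}$ of plain gradient descent, even with momentum or parallel projections.

The theorem concerns black-box access to a worst-case generator. It does not apply to methods that inspect the weights of a network.

### 3.1. Proof Outline of Theorem 1

The full proof is in Appendix B. It has three steps.

1. We construct a small matrix $S$ and vectors $e_0,\dots,e_T$ with geometrically decreasing lengths. They are mutually orthogonal in each of the inner products defined by $S,\dots,S^j$, but not in the Euclidean one. The signal is $e_0$, and the vectors $w_t=e_0-e_t$ are decoys.
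2. We embed this configuration in $\mathbb R^n$ by a random matrix whose posterior is exactly Gaussian. The posterior shows that the data allow an algorithm to apply $S$ at most $j$ times per round.
3. It follows that a query in round $t$ cannot distinguish the $t$-th decoy from the later decoys or from the signal. We thicken the decoys so that the $t$-th one is the closest of these. Each round then reveals at most one new decoy.

### 3.2. Extensions of Theorem 1

We now show that the base $\rho=\rho_j(\kappa)$ is attainable. Define
$$P(\lambda):=1-\rho\,\mathrm{Ch}_j\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big)=\sum_{p=1}^j\pi_p\lambda^p .$$
Split the data into $j$ batches $(A_l,y^{(l)})$ of size $m'=\lfloor m/j\rfloor$. Let $\hat\Sigma_l=A_l^\top A_l/m'$, and put
$$g(u):=\sum_{p=1}^j\pi_p\,\hat\Sigma_p\cdots\hat\Sigma_2\;\frac{A_1^\top(y^{(1)}-A_1u)}{m'},$$
where an empty product is the identity. Starting from $u_0^+=u_0^-=0$, iterate
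$$\begin{aligned}
\hat x_t&=\mathcal P_G\left(\frac{u^+_{t-1}+u^-_{t-1}}2+\frac{1}{1-\rho^2}\,g\Big(\frac{(1+\rho)u^+_{t-1}+(1-\rho)u^-_{t-1}}2\Big)\right),\\
u_t^\pm&=\pm\rho\,u^\pm_{t-1}+(1\mp\rho)\,\hat x_t .
\end{aligned}\tag{4}$$
One sequence averages the projections, and the other extrapolates them. We obtained the coefficients by dualizing the lower bound construction, in the spirit of [4]. For $j=1$, the first iterate is $\mathcal P_G\big(\frac{\kappa+1}{2m}A^\top y\big)$, which is a rescaled OneShot.

**Theorem 2.** *Fix $\kappa>1$ and $j\ge1$. There exists $C=C(\kappa,j)$ such that the following holds. For $m\le n$ and $\delta>0$, set*
$$D:=k\log\Big(n+\frac{Lr}\delta\Big),\qquad\chi:=C\sqrt{\frac{Dn^{j-1}}{m^j}},\qquad\epsilon:=\sqrt{\frac{6\chi}{1-\rho}} .$$
*If $\epsilon\le(1-\rho)/2$, then on every instance, with probability at least $1-C/D$, all $T\ge1$ satisfy*
$$\|\hat x_T-x^*\|\le\frac{2(\rho+\epsilon)^T}{1-\rho}\|x^*\|+\frac{12\sigma\chi}{(1-\rho)^2}+\frac{16\delta}{1-\rho}.$$

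To combine the two theorems, consider the instances with $\frac12\le|\mu|\le2$ and $\sigma\le1$. Let $\mathsf M_T$ be the minimax value of $\mathbb E\sin\angle(\hat x,x)$ over $(T,N)$-algorithms and these instances. Let $T^*$ be the least $T$ for which some algorithm achieves $\sin\angle(\hat x,x)\le C_*\sqrt{(k\log n)/m}$ with probability at least $1/2$ on each of them, where $C_*$ is a sufficiently large constant.

**Corollary 1.** *Fix $\kappa>1$ and $\frac{j-1}j<\alpha<\frac j{j+1}$, and let $\rho=\rho_j(\kappa)$. Let $n\to\infty$ with*
$$m=n^{\alpha+o(1)},\qquad\log n\le k\le n^{o(1)},\qquad80n\le Lr\le n^{O(1)},\qquad\log N=o(k).$$

1. *For each fixed $T$, we have $\rho^T-o(1)\le\mathsf M_T\le\dfrac{2\rho^T}{1-\rho}+o(1)$.*
2. *If $\rho\le1/\sqrt2$, then $\mathsf M_1\to2\rho\sqrt{1-\rho^2}$. Otherwise, $\mathsf M_1\to1$.*
3. *If $T<\rho^2/(1-\rho^2)$, then $\mathsf M_T\to1$.*
4. *We have $T^*=\Theta(\log m)$. If $\alpha<1/2$, then $T^*=(1+o(1))\dfrac{\log m}{2\log\frac{\kappa+1}{\kappa-1}}$.*

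## 4. Examples

### 4.1. Dependence on the Sample Size

By Corollary 1, the best absolute cosine similarity that one round can guarantee is $\max\{0,1-2\rho^2\}$. This is a step function of $\alpha$. For $\kappa=9$, it takes the following values.

| $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ |
|---|---|---|---|---|
| $\rho$ | $4/5$ | $8/17$ | $16/65$ | $32/257$ |
| Unknown $\Sigma$ | $0$ | $0.557$ | $0.879$ | $0.969$ |
| Known $\Sigma$ | $1$ | $1$ | $1$ | $1$ |

For $\alpha<1/2$, fewer than $(\kappa-1)^2/(4\kappa)$ rounds guarantee no correlation with the signal. For one round, this happens as soon as $\kappa\ge3+2\sqrt2$.

### 4.2. Noisy 1-bit and Cubic Measurements

Theorem 2 covers both measurement models tested in [11], and the lower bound also transfers to them. Take the hard instance of Theorem 1, and pass each $\langle a_i,x^*\rangle$ through a sign function with Gaussian noise of variance $\sigma_0^2$ inside, or a cube with such noise outside. An algorithm can simulate these observations from the linear ones.

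With $s^2=x^{*\top}\Sigma x^*\in[\frac1{4\kappa},4]$, the new target is $\sqrt{2/\pi}\,(s^2+\sigma_0^2)^{-1/2}x^*$ or $3s^2x^*$, respectively. The range constructed in Appendix B contains the segment $[0,x^*]$, so the range of $12\sqrt\kappa\,G$ contains the new target. Projections onto the two ranges are equivalent by rescaling. Hence, the lower bound persists when the condition on $Lr$ is multiplied by $12\sqrt\kappa$.

## 5. Conclusion and Future Work

The non-iterative guarantee of [11] relies on knowledge of the covariance. Without it, the optimal error decreases by the factor $\rho_j(\kappa)$ per round, and iteration (4) attains this factor.

Three questions remain: 1) the exact prefactor of $\rho^T$ for $T\ge2$; 2) the behavior at the transition points $\alpha=j/(j+1)$; 3) the optimal dependence of the noise term in Theorem 2 on $\kappa$.

---

# Supplementary Material

## A. Overview

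Appendices B, C and D prove Theorem 1, Theorem 2 and Corollary 1, respectively. We use the following standard facts.

**Lemma 1** (see [17]).

- *(a) For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+u$ of $\sqrt a$, with probability at least $1-2e^{-u^2/2}$.*
- *(b) A standard Gaussian vector in $\mathbb R^a$ has norm at most $2\sqrt a$, with probability at least $1-e^{-a/2}$.*
- *(c) Let $(X_i,Y_i)_{i\le a}$ be i.i.d. centered Gaussian pairs with variances at most $1$. For $0<u\le1$, the average of $X_iY_i$ is within $u$ of its mean with probability at least $1-2e^{-c_0au^2}$, where $c_0>0$ is absolute.*
- *(d) A ball or sphere of radius $r$ in $\mathbb R^k$ has a $u$-net of size at most $(1+2r/u)^k$.*

## B. Proof of Theorem 1 (Lower Bound)

### B.1. Auxiliary Results for Proving Theorem 1

Fix $\kappa'\in(1,\kappa)$ and $\tau,\beta\in(0,1)$. Write $\rho'=\rho_j(\kappa')$ and $\Lambda=\frac{1+\rho'}{1-\rho'}$. Given numbers $h_1,\dots,h_T$, define a symmetric matrix $\Gamma$, indexed by $0,\dots,T$, by
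$$\Gamma_{00}=1,\qquad\Gamma_{st}=h_t\quad(s<t),\qquad\Gamma_{tt}=2h_t-\beta\tau^{2t}\quad(t\ge1).\tag{5}$$
We call $\Gamma$ *admissible* if $\Gamma_{tt}\le\tau^{2t}/\beta$ for all $t$, and $\Delta\preceq\Gamma\preceq\Lambda\Delta$ for some positive diagonal matrix $\Delta$. Its *value* is
$$\operatorname{val}(\Gamma):=\min\Big\{\sqrt{z^\top\Gamma z}\;:\;\sum_tz_t=1\Big\}.$$

**Lemma 2.** *Let $\Gamma$ be admissible, and let $d=(j+1)(T+1)$. There are a symmetric $d\times d$ matrix $S$ with spectrum in $[1/\kappa',1]$ and vectors $e_0,\dots,e_T\in\mathbb R^d$ with Gram matrix $\Gamma$, such that $\langle e_s,S^pe_t\rangle=0$ for all $s\ne t$ and $1\le p\le j$.*

*Proof.* Let $\lambda_0<\dots<\lambda_j$ be the points of $[1/\kappa',1]$ at which $Q(\lambda)=\mathrm{Ch}_j\big(\frac{\kappa'+1-2\kappa'\lambda}{\kappa'-1}\big)$ satisfies $Q(\lambda_l)=(-1)^l$. The Lagrange weights
$$\nu_l=\prod_{i\ne l}\frac{\lambda_i}{\lambda_i-\lambda_l}$$
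have signs $(-1)^l$, and $\sum_l\nu_lF(\lambda_l)=F(0)$ for every polynomial $F$ of degree at most $j$. Taking $F=1$ and $F=Q$ gives $\sum\nu_l=1$ and $\sum|\nu_l|=1/\rho'$. Thus, the positive weights sum to $\frac{1+\rho'}{2\rho'}$, and the negative weights sum to $-\frac{1-\rho'}{2\rho'}$.

Set $\Omega_l=\nu_l(\Gamma-\Delta)$ if $\nu_l>0$, and $\Omega_l=\nu_l(\Gamma-\Lambda\Delta)$ otherwise. Each $\Omega_l$ is positive semidefinite, and
$$\sum_l\Omega_l=\Gamma-\Big(\frac{1+\rho'}{2\rho'}-\Lambda\frac{1-\rho'}{2\rho'}\Big)\Delta=\Gamma .$$
For $1\le p\le j$, we have $\sum_l\nu_l\lambda_l^p=0$, so $\sum_l\lambda_l^p\Omega_l$ is a multiple of the diagonal matrix $\Delta$. It now suffices to take $S=\bigoplus_l\lambda_lI_{T+1}$, and to form $e_t$ by stacking the $t$-th columns of the matrices $\Omega_l^{1/2}$. ∎

To embed these vectors in $\mathbb R^n$, let $M=S^{-1}-I\succeq0$, and draw $V\in\mathbb R^{n\times d}$ with density proportional to
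$$\exp\Big(-\frac n2\|V\|_F^2\Big)\det(I_n+VMV^\top)^{-m/2}.\tag{6}$$
Given $V$, set
$$\Sigma=(I_n+VMV^\top)^{-1},\qquad x^*=Ve_0,$$
draw the rows of $A$ independently from $\mathcal N(0,\Sigma)$, and let $y=Ax^*$.

For $\gamma\in(0,1)$, let $\mathcal E_V$ be the event that all singular values of $V$ lie in $[1-\gamma,1+\gamma]$. Let $\mathcal E_A$ be the event that all eigenvalues of $AA^\top/n$ lie within $8\sqrt{m/n}$ of $1$.

**Lemma 3.** *If $d\le m\le n/9$ and $\kappa md\le\gamma^2n/8$, then $\mathbb P(\mathcal E_V^c)\le2e^{-\gamma^2n/16}$ and $\mathbb P(\mathcal E_A^c)\le2e^{-m/2}$.*

*Proof.* Under i.i.d. $\mathcal N(0,1/n)$ entries, Lemma 1(a) shows that $\mathcal E_V$ fails with probability at most $2e^{-\gamma^2n/8}$. The determinant factor in (6) is at most $1$. Its Gaussian expectation is at least $e^{-\kappa md/2}$, by Jensen's inequality and $\log\det(I+X)\le\operatorname{tr}X$. The density ratio is therefore at most $e^{\kappa md/2}$, which proves the first claim.

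Given $V$, we can write $AA^\top=Z\Sigma Z^\top$ with $Z$ standard Gaussian. Moreover, $\Pi\preceq\Sigma\preceq I$, where $\Pi$ projects onto the orthogonal complement of the range of $V$. The two one-sided bounds in Lemma 1(a) each fail with probability at most $e^{-u^2/2}$. With $u=\sqrt m$, they place the singular values of $A$ in $[\sqrt{n-d}-2\sqrt m,\ \sqrt n+2\sqrt m]$. Since $\sqrt{n-d}\ge\sqrt n-\sqrt m$, this implies $\mathcal E_A$. ∎

The next lemma limits what an algorithm can learn about $V$.

**Lemma 4.** *Fix a subspace $W\subseteq\mathbb R^d$, an integer $p\ge0$, and a unit vector $b$ orthogonal to*
$$\mathcal K_p(W):=W+\sum_{l=1}^pS^l(W+\mathbb Re_0).$$
*Let $v\in\mathbb R^n$ be a unit vector determined by $A$, $y$, the restriction $V|_W$, and independent randomness. Then, for every $u>0$,*
$$\mathbb P\Big(\mathcal E_A\ \text{ and }\ \sqrt n\,|\langle v,Vb\rangle|>2\sqrt m\,\big(8\sqrt{m/n}\big)^p+u\Big)\le e^{-m/2}+2e^{-u^2/2}.$$

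*Proof.* The determinant in (6) cancels the one in the likelihood of $A$. The density of $V$ given $A$ is therefore proportional to
$$\exp\Big(-\frac n2\|V\|_F^2-\frac12\operatorname{tr}(MV^\top A^\top AV)\Big).$$
Fix $A\in\mathcal E_A$ of rank $m$. Let $\phi_1,\dots,\phi_n$ be an orthonormal eigenbasis of $A^\top A$, with eigenvalues $n(1+\delta_i)$ for $i\le m$ and $0$ for $i>m$. Given $A$, the vectors $z_i=\sqrt n\,V^\top\phi_i$ are independent centered Gaussians. Their covariances are
$$C_i=(I+(1+\delta_i)M)^{-1}\preceq I\quad(i\le m),\qquad C_i=I\quad(i>m).$$

Observing $y$ and $V|_W$ is equivalent to observing the projection of $z_i$ onto $W+\mathbb Re_0$ for $i\le m$, and onto $W$ for $i>m$. After this conditioning, the $z_i$ remain independent Gaussians, with covariances at most $I$. Their conditional means satisfy
$$\bar z_i\in C_i(W+\mathbb Re_0)\quad(i\le m),\qquad\bar z_i\in W\quad(i>m).$$
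In particular, $\langle\bar z_i,b\rangle=0$ for $i>m$.

For $i\le m$, put $J_i=\delta_i(S-I)$. Then $C_i=S(I-J_i)^{-1}$, and so
$$(I-J_i^p)C_i=S(I+J_i+\dots+J_i^{p-1}).$$
The right-hand side is a polynomial in $S$ of degree at most $p$ with no constant term. Hence $(I-J_i^p)\bar z_i\in\mathcal K_p(W)$, which gives
$$\langle\bar z_i,b\rangle=\langle\bar z_i,J_i^pb\rangle .$$
Given only $A$, the $\bar z_i$ are independent centered Gaussians with covariances at most $I$. Also, $\|J_i\|\le8\sqrt{m/n}$. By Lemma 1(b), the vector $(\langle\bar z_i,b\rangle)_i$ has norm at most $2\sqrt m(8\sqrt{m/n})^p$, except with probability $e^{-m/2}$.

Finally, $\sqrt n\langle v,Vb\rangle=\sum_i\langle v,\phi_i\rangle\langle z_i,b\rangle$. Given the information that determines $v$, this is Gaussian with variance at most $1$, and its mean is bounded by the norm above. The Gaussian tail bound completes the proof. ∎

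These lemmas yield the following statement, which is proved in Appendix B.3.

**Proposition 1.** *For each $\epsilon\in(0,1)$, there exists $c=c(\kappa,\kappa',j,\tau,\beta,\epsilon)>0$ with the following property. If (3) holds and $\Gamma$ is admissible, then the conclusion of Theorem 1 holds with $(1-\epsilon)\operatorname{val}(\Gamma)$ in place of $\vartheta^T$.*

### B.2. Proof of Theorem 1

Choose $\tau$ and $\kappa'$ with $\vartheta<\tau<\rho'<\rho_j(\kappa)$, and take $h_t=\tau^{2t}$. After dividing row and column $t$ by $\tau^t$, the matrix (5) becomes
$$\tilde\Gamma=K+(1-\beta)\operatorname{diag}(0,1,\dots,1),\qquad K_{st}=\tau^{|s-t|}.$$
The matrix $(1-\tau^2)K^{-1}$ is tridiagonal, with diagonal $(1,1+\tau^2,\dots,1+\tau^2,1)$ and off-diagonal entries $-\tau$. Since $2|z_sz_{s+1}|\le z_s^2+z_{s+1}^2$, it lies between the two matrices
$$\operatorname{diag}\big(1\mp\tau,(1\mp\tau)^2,\dots,(1\mp\tau)^2,1\mp\tau\big).$$
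Inverting, and weakening the bounds on the last entry, we obtain
$$\operatorname{diag}\Big(1-\tau,\tfrac2{1+\tau}-\beta,\dots,\tfrac2{1+\tau}-\beta\Big)\preceq\tilde\Gamma\preceq\operatorname{diag}\Big(1+\tau,\tfrac2{1-\tau}-\beta,\dots,\tfrac2{1-\tau}-\beta\Big).$$
At $\beta=0$, corresponding entries have ratio $\frac{1+\tau}{1-\tau}<\Lambda$. Hence, $\Gamma$ is admissible for some $\beta\in(0,\frac12]$ that does not depend on $T$.

Set $h_0=1$, and let $\mathbf 1_{\le t}$ be the indicator vector of $\{0,\dots,t\}$. Then
$$\Gamma\succeq(h_{\max(s,t)})_{s,t}=h_T\mathbf 1\mathbf 1^\top+\sum_{t<T}(h_t-h_{t+1})\mathbf 1_{\le t}\mathbf 1_{\le t}^\top\succeq\tau^{2T}\mathbf 1\mathbf 1^\top .$$
Thus $\operatorname{val}(\Gamma)\ge\tau^T$. Proposition 1 with $1-\epsilon=\vartheta/\tau$ gives an error of at least $\vartheta\tau^{T-1}\ge\vartheta^T$. ∎

### B.3. Proof of Proposition 1

Choose $\gamma>0$ such that
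$$3\gamma\le\epsilon,\qquad1+(\kappa'-1)(1+\gamma)^2\le\kappa,\qquad16\gamma<\beta^2\tau^2(1-\tau^2).\tag{7}$$
The constant $c$ will be sufficiently small in terms of $\gamma,\kappa,j$. In particular, Lemma 3 applies. On $\mathcal E_V$, we have $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\frac12\le\|x^*\|\le2$.

**The decoys.** Put $\tau_t=\tau^t$ for $t\le T$, and put $\tau_{T+1}=0$ and $e_{T+1}=0$. Define
$$w_t=e_0-e_t,\qquad W_t=\operatorname{span}(w_1,\dots,w_t),$$
so that $w_0=0$ and $w_{T+1}=e_0$. For $0\le t<s\le T+1$, we have
$$e_s\perp\mathcal K_j(W_t),\qquad\|e_t-e_s\|^2=\Gamma_{tt}-\beta\tau_s^2\le\tau_t^2/\beta .\tag{8}$$
Indeed, (5) gives the norm identity, as well as $\langle e_s,w_{t'}\rangle=0$ for $t'\le t$. The remaining orthogonality follows from Lemma 2, because $W_t+\mathbb Re_0=\operatorname{span}(e_0,\dots,e_t)$. Taking $t=0$ in (8) shows that $\|w_s\|\le1$.

**The generator.** For each set of $k$ coordinates of $\mathbb R^n$, take a $\frac12$-net of the unit sphere on those coordinates. Let $\mathcal C$ be the union of these nets, so that $|\mathcal C|\le(5n)^k$. Considering the $k$ largest coordinates of $v$ gives
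$$\max_{\omega\in\mathcal C}\langle v,\omega\rangle\ge\tfrac12\sqrt{k/n}\,\|v\|\qquad\text{for all }v\in\mathbb R^n.\tag{9}$$
For $1\le t\le T+1$, define
$$\mathcal X_t=\big\{\lambda(Vw_s+\gamma\tau_s\omega)\;:\;0\le\lambda\le1,\ 1\le s\le t,\ \omega\in\mathcal C\big\}.$$
The set $\mathcal X_{T+1}$ contains $x^*$. On $\mathcal E_V$, it is a union of at most $T(5n)^k+1\le(10n)^k$ segments $[0,p]$ with $\|p\|\le2$.

As in [8], we assign separate latent regions to the points of a finite set. A maximal $(4/L)$-separated subset of $B_2^k(r/2)$ has at least $(Lr/8)^k\ge(10n)^k$ points. Assign a distinct such point $z_p$ to each endpoint $p$, and set
$$G(z)=\sum_p\Big(1-\frac L2\|z-z_p\|\Big)_+\,p .$$
The summands are $L$-Lipschitz and vanish outside disjoint open balls in $B_2^k(r)$. Hence, $G$ is $L$-Lipschitz and $\mathcal R(G)=\mathcal X_{T+1}$.

**A simulated run.** Run the algorithm, but answer the queries of round $t$ by projecting onto $\mathcal X_t$. The queries of round $t+1$ then depend only on $A$, $y$, $V|_{W_t}$ and the algorithm's randomness. The same is true of the output $\hat x$, with $t=T$.

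For each query $q$ of round $t+1$, apply Lemma 4 to an orthonormal basis of $\operatorname{span}(q,Vw_t)$, with $p=j$ and $u=\gamma^2\sqrt k/4$. By (3), we have $2\sqrt m(8\sqrt{m/n})^j\le\gamma^2\sqrt k/4$. In view of (8), we obtain
$$|\langle v,V(e_s-e_{t+1})\rangle|\le\gamma^2\sqrt{k/n}\,\|v\|\,\|e_s-e_{t+1}\|\tag{10}$$
for all $v\in\operatorname{span}(q,Vw_t)$ and all $s\ge t+2$.

Next, write $e_0=w+b$ with $w\in W_T$ and $b\perp W_T$. Then $\|b\|=\operatorname{val}(\Gamma)$. Lemma 4 with $p=0$ and $u=\sqrt m$, together with $m\le cn$, gives
$$|\langle v,Vb\rangle|\le\gamma\|v\|\,\|b\|\qquad\text{for all }v\in\operatorname{span}(\hat x,Vw).\tag{11}$$
We have used Lemma 4 at most $2NT^2+2$ times. By (3) and Lemma 3, the event $\mathcal E_V$ and the bounds (10) and (11) hold simultaneously with probability at least $1-e^{-ck}$. We work on this event from now on.

**The simulated answers are correct.** Fix a query $q$ of round $t+1$ and $\lambda\in(0,1]$. Put
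$$v=q/\lambda-Vw_t,\qquad o_{s,\omega}=V(e_t-e_s)+\gamma\tau_s\omega\quad(s\ge t+1).$$
Then
$$\lambda^{-2}\|q-\lambda(Vw_s+\gamma\tau_s\omega)\|^2=\|v\|^2-2\langle v,o_{s,\omega}\rangle+\|o_{s,\omega}\|^2.\tag{12}$$
Let $\omega^*$ attain the maximum in (9). We compare the pair $(t+1,\omega^*)$ with any pair $(s,\omega)$ having $s\ge t+2$.

For the linear term, (8), (9) and (10) give
$$\langle v,o_{t+1,\omega^*}-o_{s,\omega}\rangle\ge\tau_{t+1}\sqrt{k/n}\,\|v\|\Big(\frac{\gamma(1-\tau)}2-\frac{\gamma^2}{\sqrt\beta}\Big)\ge0,$$
where the last step uses (7).

For the quadratic term, consider any $s'\ge t+1$ and $\omega'\in\mathcal C$. The norm $\|o_{s',\omega'}\|$ differs from $\|e_t-e_{s'}\|$ by at most $2\gamma\tau_t/\sqrt\beta$. Their squares therefore differ by at most $8\gamma\tau_t^2/\beta$. By (7) and (8),
$$\|o_{s,\omega}\|^2-\|o_{t+1,\omega^*}\|^2\ge\tau_t^2\Big(\beta\tau^2(1-\tau^2)-\frac{16\gamma}\beta\Big)>0 .$$

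Thus, (12) is strictly smaller at $(t+1,\omega^*)$. Since $\lambda$ was arbitrary and $0\in\mathcal X_{t+1}$, every point of $\mathcal R(G)$ nearest to $q$ belongs to $\mathcal X_{t+1}$. By induction over the rounds, the simulated run coincides with the actual run.

**The error.** For any real $\lambda$, apply (11) to $v=\lambda\hat x-Vw$. This gives
$$\|x^*-\lambda\hat x\|^2=\|Vb-v\|^2\ge(1-\gamma)^2\|b\|^2-2\gamma\|v\|\|b\|+\|v\|^2\ge(1-2\gamma)\|b\|^2 .$$
Since $\|x^*\|\le1+\gamma$, we conclude that $\sin\angle(\hat x,x)\ge(1-3\gamma)\operatorname{val}(\Gamma)$.

By averaging, there is a fixed $V\in\mathcal E_V$ for which this holds with probability at least $1-e^{-ck}$. That $V$ defines the required instance, with $x=x^*/\|x^*\|$ and $f(t)=\|x^*\|t$. ∎

## C. Proof of Theorem 2 (Matching Upper Bound)

In this appendix, $\lesssim$ hides constants that depend only on $\kappa$ and $j$. Let $B=P(\Sigma)$, so that $(1-\rho)I\preceq B\preceq(1+\rho)I$. With $\varepsilon=y^{(1)}-A_1x^*$ and $b_1=A_1^\top\varepsilon/m'$, we have
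$$g(u)=(B+E)(x^*-u)+b,$$
where
$$E=\sum_p\pi_p(\hat\Sigma_p\cdots\hat\Sigma_1-\Sigma^p),\qquad b=\sum_p\pi_p\hat\Sigma_p\cdots\hat\Sigma_2b_1 .$$

### C.1. Auxiliary Result for Proving Theorem 2

**Lemma 5.** *Under the assumptions of Theorem 2, with probability at least $1-C/D$, all $e,e'\in x^*-(\mathcal R(G)\cup\{0\})$ satisfy*
$$|\langle e,Ee'\rangle|\le\chi(\|e\|+\delta)(\|e'\|+\delta),\qquad|\langle e,b\rangle|\le\chi\sigma(\|e\|+\delta).$$

*Proof.* By Lemma 1(d), the set in question has a $\delta n^{-j-1}$-net $\mathcal N$ with $\log|\mathcal N|\lesssim D$. Since $\chi\le1$ and $m\le n$, we have $m\ge C^2D$. Let $C_1$ be large enough for a union bound over pairs in $\mathcal N$, and take $C$ large in terms of $C_1$.

For vectors $v,v'$ independent of $A_l$, Lemma 1 gives the following with probability at least $1-e^{-C_1D}$:
$$\|A_l\|\le3\sqrt n,\qquad\|\hat\Sigma_lv'\|\le6\sqrt{n/m'}\,\|v'\|,\qquad|\langle v,(\hat\Sigma_l-\Sigma)v'\rangle|\lesssim\sqrt{D/m}\,\|v\|\|v'\|.\tag{13}$$
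The middle bound uses $\|A_lv'\|\le2\sqrt{m'}\|v'\|$. Apply (13), conditionally on the earlier batches, to each term of
$$\hat\Sigma_p\cdots\hat\Sigma_1-\Sigma^p=\sum_{l=1}^p\Sigma^{p-l}(\hat\Sigma_l-\Sigma)\hat\Sigma_{l-1}\cdots\hat\Sigma_1 .$$
This shows that $|\langle e,Ee'\rangle|\lesssim\sqrt{D/m}\,(n/m)^{(j-1)/2}\|e\|\|e'\|$ for all $e,e'\in\mathcal N$.

For $b_1$, we adapt the decomposition in [11]. Write
$$a_i=\xi_i\frac{\Sigma x}{\|\Sigma^{1/2}x\|}+a_i^\perp,\qquad\xi_i=\frac{\langle a_i,x\rangle}{\|\Sigma^{1/2}x\|}\sim\mathcal N(0,1).$$
The vector multiplying $\xi_i$ has norm at most $1$. The Gaussian vector $a_i^\perp$ has covariance at most $I$ and is independent of $(\xi_i,\varepsilon_i)$. By the definitions of $\mu$ and $\sigma$, we have $\mathbb E\varepsilon_i\xi_i=0$ and $\mathbb E\varepsilon_i^2\xi_i^2\le\sqrt3\sigma^2$. Chebyshev's inequality gives
$$\|\varepsilon\|^2\le2m'\sigma^2,\qquad\Big|\frac1{m'}\sum_i\varepsilon_i\xi_i\Big|\le\sigma\sqrt{D/m'},$$
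except with probability $1/m'+\sqrt3/D$.

On this event and (13), we have $\|b_1\|\lesssim\sigma\sqrt{n/m}$. Moreover, each fixed $v$ satisfies $|\langle v,b_1\rangle|\lesssim\sigma\sqrt{D/m}\,\|v\|$, except with conditional probability $e^{-C_1D}$. Now apply these bounds and (13) to
$$\hat\Sigma_p\cdots\hat\Sigma_2b_1=\Sigma^{p-1}b_1+\sum_{l=2}^p\Sigma^{p-l}(\hat\Sigma_l-\Sigma)\hat\Sigma_{l-1}\cdots\hat\Sigma_2b_1 .$$
This proves the second claim on $\mathcal N$.

Finally, $\|E\|\lesssim n^j$ and $\|b\|\lesssim\sigma n^j$, whereas $\chi\ge Cn^{-1/2}$. The errors from rounding to $\mathcal N$ are therefore absorbed by the terms containing $\delta$. ∎

### C.2. Proof of Theorem 2

**A potential function.** Let $e_0=x^*$ and $e_t=x^*-\hat x_t$, and define $z_t^\pm=(x^*-u_t^\pm)/(1\mp\rho)$. By (4),
$$z_t^\pm=\pm\rho z_{t-1}^\pm+e_t.\tag{14}$$
The matrices
$$\Pi_+=\frac{B-(1-\rho)I}{2\rho},\qquad\Pi_-=\frac{(1+\rho)I-B}{2\rho}$$
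are positive semidefinite and sum to $I$. Define $\Psi_t\ge0$ and $v_t$ by
$$\Psi_t^2=\langle z_t^+,\Pi_+z_t^+\rangle+\langle z_t^-,\Pi_-z_t^-\rangle,\qquad v_t=\rho(\Pi_+z_{t-1}^+-\Pi_-z_{t-1}^-).$$
We have $\Psi_0\le\|x^*\|/(1-\rho)$. The Cauchy–Schwarz inequality and $\Pi_++\Pi_-=I$ give $\|v_t\|\le\rho\Psi_{t-1}$. Expanding (14) gives the identity
$$\Psi_t^2=\rho^2\Psi_{t-1}^2+\|e_t\|^2+2\langle e_t,v_t\rangle.\tag{15}$$

**One step.** Substituting the definitions of $\Pi_\pm$, we find
$$x^*+v_t=\tfrac12(u_{t-1}^++u_{t-1}^-)+\tfrac12B(z_{t-1}^++z_{t-1}^-).$$
The vector projected in (4) is therefore $x^*+v_t+\zeta_t$, where
$$\zeta_t=\tfrac12E(z_{t-1}^++z_{t-1}^-)+\frac b{1-\rho^2}.$$
By (14), each $z_{t-1}^\pm$ is a combination of $e_0,\dots,e_{t-1}$ in which the coefficient of $e_s$ has magnitude at most $\rho^{t-1-s}/(1-\rho)$. Lemma 5 thus gives $|\langle e_t,\zeta_t\rangle|\le\eta_t(\|e_t\|+\eta_t)$, where
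$$\eta_t:=\delta+\frac\chi{1-\rho}\Big(\sigma+\sum_{s<t}\rho^{t-1-s}(\|e_s\|+\delta)\Big).$$

Since $x^*\in\mathcal R(G)$, the definition of the projection gives $\|e_t+v_t+\zeta_t\|\le\|v_t+\zeta_t\|$. Consequently,
$$\|e_t\|^2+2\langle e_t,v_t\rangle\le2\eta_t(\|e_t\|+\eta_t).\tag{16}$$
Solving this quadratic inequality, and then substituting (16) into (15), we obtain
$$\|e_t\|\le2\rho\Psi_{t-1}+3\eta_t,\qquad\Psi_t\le\rho\Psi_{t-1}+3\eta_t.\tag{17}$$
The factor $2$ caused by non-convexity appears in the bound on $\|e_t\|$, but not in the recursion for $\Psi_t$.

**Induction.** Let
$$U=\frac{\|x^*\|}{1-\rho},\qquad F=\frac{8\delta+\epsilon^2\sigma}{1-\rho},\qquad U_t=(\rho+\epsilon)^tU+F.$$
We claim that $\Psi_t\le U_t$ and $\|e_t\|\le2U_t$. This holds for $t=0$. Suppose that it holds for all $s<t$. We have $\frac{3\chi}{1-\rho}=\frac{\epsilon^2}2$, $\epsilon\le\frac{1-\rho}2$, and
$$\sum_{s<t}\rho^{t-1-s}(\rho+\epsilon)^s\le\frac{(\rho+\epsilon)^t}\epsilon .$$
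It follows that
$$3\eta_t\le\epsilon(\rho+\epsilon)^{t-1}U+\frac{1-\rho}4F+4\delta+\frac{\epsilon^2\sigma}2\le\epsilon(\rho+\epsilon)^{t-1}U+(1-\rho)F .$$
Hence $\rho U_{t-1}+3\eta_t\le U_t$, and (17) proves the claim. The bound $\|e_T\|\le2U_T$ is the statement of the theorem. ∎

*Known covariance.* Use all the data as one batch, and let $q=\Sigma^{-1}A^\top y/m$. Then $q-x^*=\Sigma^{-1}\big((\hat\Sigma_1-\Sigma)x^*+b_1\big)$. Repeat the proof of Lemma 5 with $j=1$ and with $\Sigma^{-1}e$ in place of $e$. The projection inequality then gives
$$\|\mathcal P_G(q)-x^*\|\lesssim(\sigma+\|x^*\|)\sqrt{D/m}+\delta,$$
as stated in Section 1.1.

## D. Proof of Corollary 1 (Minimax Error)

In the stated regime, (3) holds eventually for any fixed $c$ and all $T\le\log^2n$. Take $\delta=1/n$ in Theorem 2. Then $D=\Theta(k\log n)\to\infty$, and $\chi,\epsilon\to0$. We also use the bound $\sin\angle(\hat x,x)\le\|\hat x-x^*\|/\|x^*\|$.

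**Part 1.** This follows from Theorem 2, and from Theorem 1 with $\vartheta\uparrow\rho$.

**Lower bounds in Parts 2 and 3.** Fix $T$, and let $\Gamma^0$ be a matrix of the form (5) with $\beta=0$. Suppose that a positive diagonal rescaling of $\Gamma^0$, or of its inverse, has spectrum inside $(1-\rho,1+\rho)$. Take $\tau=\frac12$ and $\kappa'$ close to $\kappa$. Then (5) is admissible for all small $\beta>0$, and its value tends to $\operatorname{val}(\Gamma^0)$ as $\beta\to0$. Proposition 1 gives $\liminf\mathsf M_T\ge\operatorname{val}(\Gamma^0)$.

For Part 2, take $T=1$ and $h_1=h\in(0,\min\{2\rho^2,1\})$. After rescaling to unit diagonal, $\Gamma^0$ has eigenvalues $1\pm\sqrt{h/2}$. Its value is $\sqrt{h(2-h)}$, and we let $h\uparrow\min\{2\rho^2,1\}$.

For Part 3, take $h_t=1$ for all $t$. Then
$$\Gamma^0=\mathbf 1\mathbf 1^\top+\operatorname{diag}(0,1,\dots,1),\qquad(\Gamma^0)^{-1}=\begin{pmatrix}T+1&-\mathbf 1^\top\\-\mathbf 1&I_T\end{pmatrix},\qquad\operatorname{val}(\Gamma^0)=1.$$
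After rescaling to unit diagonal, the inverse has extreme eigenvalues $1\pm\sqrt{T/(T+1)}$. These lie inside $(1-\rho,1+\rho)$ exactly when $T<\rho^2/(1-\rho^2)$.

**Upper bound in Part 2.** Let $q=x^*+v_1=Bx^*/(1-\rho^2)$. The spectrum of $(1-\rho^2)B^{-1}$ lies in $[1-\rho,1+\rho]$. Hence $\|x^*-q\|\le\rho\|q\|$ and $\|q\|\ge\frac14$. Since $\eta_1=o(1)$, inequalities (16) and (17) give
$$\|\hat x_1-q\|^2=\|e_1+v_1\|^2\le\|v_1\|^2+o(1)\le\rho^2\|q\|^2+o(1)$$
with probability tending to one. Both $x^*$ and $\hat x_1$ thus make an angle of at most $\arcsin\rho+o(1)$ with $q$. The angle between them is at most $2\arcsin\rho+o(1)$, which proves the claim for $\rho<1/\sqrt2$. For larger $\rho$, the trivial bound $\mathsf M_1\le1$ suffices.

**Part 4.** Theorem 2 with degree $1$ applies for every $\alpha\in(0,1)$, and its last two terms are $O(\sqrt{(k\log n)/m})$. It gives
$$T^*\le(1+o(1))\frac{\log m}{2\log(1/\rho_1(\kappa))}.$$
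In particular, $T^*\le\log^2n$ eventually, so Theorem 1 forces $\vartheta^{T^*}\le C_*\sqrt{(k\log n)/m}$ for each fixed $\vartheta<\rho$. Therefore,
$$T^*\ge(1-o(1))\frac{\log m}{2\log(1/\rho_j(\kappa))}.$$
Both bounds are of order $\log m$, and they coincide to first order when $j=1$. ∎
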